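# On the complexity of approximating the efficient frontier at every accuracy, with and without a Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Graña Drummond proved that the projected gradient method converges to a weakly efficient point of a convex vector optimization problem, and suggested approximating all solutions by varying the initial point. We study how many initial points, and how many evaluations, are needed in the worst case to approximate the efficient frontier within $\varepsilon$, in the usual convex hull sense. The feasible set has Euclidean diameter at most one, and the Jacobian is bounded by one in a norm compatible with the ordering cone. Suppose that the Jacobian is also 1-Lipschitz. Then, for every cone, every such norm and every $\varepsilon\le 1/2$, the logarithm of both numbers equals a metric entropy defined by linear maps alone, up to constant factors in $\varepsilon$ and polylogarithmic terms in $1/\varepsilon$. Strong convexity is not assumed, and the constants depend on no dimension. If the Jacobian is merely continuous, the logarithm can be larger by a factor $1/\varepsilon$ and by no more, with the same proviso. This factor is attained by the Paretian cone with the total variation norm and sufficiently many objectives.

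**Keywords:** vector optimization; efficient frontier; projected gradient method; oracle complexity; metric entropy

**AMS Subject Classification:** 90C29; 90C25; 90C60

## 1 Introduction

A descent method for vector optimization computes one solution per run. For the projected gradient method of Graña Drummond and Iusem [8], Fukuda and Graña Drummond [7] proved convergence to a weakly efficient point from every initial point. They assume a completeness condition and a continuously differentiable objective that is convex with respect to the ordering cone. In their closing remarks they suggest approximating the whole solution set by varying the initial point. How many runs does this take, and could another method do better?

The general bounds that we know of are exponential in the number $m$ of objectives. This is so for the approximate Pareto sets of Papadimitriou and Yannakakis [14] and for grids of weights [3]. For convex problems, the standard solution concept is that of Löhne, Rudloff and Ulus [11]. The closest result to ours is due to Ararat, Ulus and Umer [2]. For polyhedral cones, their method has error $O(k^{1/(1-m)})$ after $k$ iterations, and $O(k^{2/(1-m)})$ in the Euclidean norm; see also [1]. Such rates describe the limit $\varepsilon\to0$ for fixed $m$. They do not say how the cone and the accuracy interact. The lower bounds in [17] concern a single stationary point.

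Here we treat all cones and all accuracies together. The problems are convex, the feasible set has Euclidean diameter at most one, and the Jacobian has norm at most one. The norm on $\mathbb R^m$ may be any norm compatible with the cone in the sense of Section 2. Let $G$ be a base of the dual cone, and let $H(\varepsilon)$ be the largest $\varepsilon$-entropy of a set $T^\top G$, where $T$ is a linear map of norm at most one. Write $\ell=\log_2(1/\varepsilon)$.

Our main result (Theorem 5.3) assumes that the Jacobian is 1-Lipschitz. It shows that the number of initial points and the number of evaluations both lie between
$$\tfrac13\exp\big(H(c\varepsilon)/\ell\big)\qquad\text{and}\qquad (c/\varepsilon)\exp\big(c\,\ell^3H(\varepsilon/c)\big),$$
where $c$ is a universal constant. The upper bound comes from a branching projected gradient method, and the lower bound holds for all randomized methods. For example, take the Paretian cone with the maximum norm and $m\ge\varepsilon^{-4}$. For small $\varepsilon$, the complexity is then $m$ raised to the power $\varepsilon^{-2}$, up to logarithmic factors in the exponent.

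The theorem of [7] does not need a Lipschitz Jacobian, so one may ask whether ours does. It does, and we find the worst-case price of dropping it. With a merely continuous Jacobian, the exponent grows by at most a factor $1/\varepsilon$, up to logarithms (Theorem 6.1). This factor is attained by the Paretian cone with the total variation norm and $m\ge2^{1/\varepsilon^2}$. There the complexity passes from $\exp(\varepsilon^{-1+o(1)})$ to $\exp(\varepsilon^{-2+o(1)})$ (Theorem 6.3).

The difficulty in the upper bound is that different weights lead to different iterates, and so to different Jacobians. Subdividing the weights afresh at each iteration multiplies the exponent by the number of iterations, which is of order $1/\varepsilon$. We show that, after one preliminary subdivision, the cost of following a trajectory is proportional to its *length*, up to logarithms. This length is only of order $\ell$.

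Several tools are borrowed. We use Maurey's empirical method [15], chaining [6], local entropy [19], the dyadic decomposition of running sums [5], and standard estimates for inexact gradient steps [18] and path lengths [9]. Counting sequences of corrective steps is the device used by Zhang [20] for linear function classes. The example in Section 6 starts from the max-type functions of [12]. It exploits the fact that thresholds are harder to learn sequentially than in batch [10, 16].

The article is organized as follows. Section 2 defines the problem and the two measures of complexity. Section 3 introduces $H$ and proves the subdivision lemma. Section 4 presents the algorithm. Sections 5 and 6 treat Lipschitz and continuous Jacobians, respectively.

## 2 The problem

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $u\preceq v$ if $v-u\in K$. Let $K^*$ be the dual cone. Fix $e\in\operatorname{int}(K)$ and define the compact convex set of *weights*
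$$G:=\{w\in K^*:\ \langle w,e\rangle=1\}.$$
We consider the problem of minimizing $f\colon\mathbb R^n\to\mathbb R^m$ over $C\subset\mathbb R^n$ with respect to $\preceq$. For $w\in G$, put
$$f_w:=\langle w,f\rangle,\qquad V_f(w):=\min_{x\in C}f_w(x).$$
The function $f$ is *$K$-convex* on $C$ if every $f_w$ is convex on $C$.

A norm $\|\cdot\|$ on $\mathbb R^m$ is *admissible* if $\|e\|=1$ and $|\langle w,y\rangle|\le\|y\|$ for all $w\in G$ and $y\in\mathbb R^m$. The smallest one is the *order norm* $\max_{w\in G}|\langle w,y\rangle|$. Fix any admissible norm. We denote Euclidean norms by $|\cdot|$, and for linear $T\colon\mathbb R^n\to\mathbb R^m$ we set $\|T\|:=\max_{|x|\le1}\|Tx\|$. Thus $|T^\top w|\le\|T\|$ for all $w\in G$.

Let $\mathcal P_0$ be the class of pairs $(f,C)$, with $n$ arbitrary, such that:

- $C$ is nonempty, closed and convex, with diameter at most one;
- $f$ is continuously differentiable and $K$-convex on $C$;
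- $\|Jf(x)\|\le1$ for all $x\in C$.

Let $\mathcal P_1$ be the subclass in which also $\|Jf(x)-Jf(x')\|\le|x-x'|$ for all $x,x'\in C$. Other values of the constants reduce to these by rescaling.

Throughout, $0<\varepsilon\le1/2$ and $\ell:=\log_2(1/\varepsilon)$. The letter $c$ denotes positive universal constants, which may change from line to line.

Following [11], a finite set $S\subset C$ is an *$\varepsilon$-infimizer* if
$$f(C)+\varepsilon e\subset\operatorname{conv}f(S)+K.$$
The set on the right is closed and convex. By separation, the condition is therefore equivalent to
$$\min_{x\in S}f_w(x)\le V_f(w)+\varepsilon\quad\text{for all }w\in G.\tag{1}$$

**Proposition 2.1.** *Let $(f,C)\in\mathcal P_0$ and let $S$ be an $\varepsilon$-infimizer. Run the projected gradient method of [7] from each point of $S$. The limits, or terminal points, are weakly efficient and form an $\varepsilon$-infimizer.*

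*Proof.* By [7, Lemma 5.2 and Theorem 5.6], each run ends at or converges to a weakly efficient point, provided that every $K$-decreasing sequence in $f(C)$ has a lower bound in $f(C)$. This holds because $C$ is compact and $K$ is closed. The values decrease along each run, so (1) is preserved. □

For $i=0,1$, let $N_i(\varepsilon)$ be the least number such that every problem in $\mathcal P_i$ has an $\varepsilon$-infimizer with at most that many points. By Proposition 2.1, this is exactly the worst-case number of well-chosen initial points needed for the limits to form an $\varepsilon$-infimizer.

A *method* knows $K$, $e$, the norm and $C$, and evaluates $(f,Jf)$ at adaptively chosen points of $C$. It may be randomized. Let $Q_i(\varepsilon)$ be the least number of evaluations with which some method, for every problem in $\mathcal P_i$, returns with probability at least $2/3$ a function within $\varepsilon$ of $V_f$ uniformly on $G$. This is a weak requirement, since the output need not be a list of points. By (1), it is enough to find and evaluate an $\varepsilon$-infimizer.

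## 3 Preliminaries

For a bounded subset $Y$ of a Euclidean space, let $\operatorname{cov}(Y,\eta)$ be the least number of sets of diameter at most $\eta$ that cover $Y$. A set is *$\eta$-separated* if its points are at mutual distances greater than $\eta$. If every $\eta$-separated subset of $Y$ has at most $M$ points, then $\operatorname{cov}(Y,2\eta)\le M$. Define
$$H(\eta):=\max\big\{\log\operatorname{cov}(T^\top G,\eta):\ n\ge1,\ T\colon\mathbb R^n\to\mathbb R^m\text{ linear},\ \|T\|\le1\big\}.$$
The maximum exists because the covering numbers are integers, and are bounded uniformly in $T$ by compactness of $G$. The function $H$ is nonincreasing and vanishes for $\eta\ge2$.

The next estimates are standard in nature; for the last one, compare [4].

**Proposition 3.1.** *The following upper bounds hold for $0<\eta<2$, and the lower bounds hold for $\eta\le1/c$.*

i) *For $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and the maximum norm, $H(\eta)\le c\eta^{-2}\log m$. If $m\ge\eta^{-4}$, then $H(\eta)\ge c^{-1}\eta^{-2}\log m$.*

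ii) *For the Lorentz cone, with $e$ on its axis and the order norm, $(m-1)\log(1/\eta)\le H(\eta)\le(m-1)\log(6/\eta)$.*

iii) *For the cone of positive semidefinite $d\times d$ matrices, with $e$ the identity and the spectral norm, $H(\eta)\le cd\eta^{-2}\log(4/\eta)$. If $d\ge\eta^{-2}$, then $H(\eta)\ge c^{-1}d\eta^{-2}$.*

iv) *For $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and the total variation norm*
$$\|y\|=|y_1|+\sum_{i=2}^m|y_i-y_{i-1}|,$$
*we have $H(\eta)\le c\eta^{-1}\log(4/\eta)$. If $m\ge1/\eta$, then $H(\eta)\ge c^{-1}\eta^{-1}$.*

*Proof.* We use Maurey's lemma [15]: a convex combination of vectors of Euclidean norm at most one is within $q^{-1/2}$ of an average of $q$ of them.

i) The set $T^\top G$ is the convex hull of $m$ such vectors, which gives the upper bound. For the lower bound, let $T$ be the identity and $q=\lfloor1/(2\eta^2)\rfloor$. Form $q$ disjoint groups of $b=\lfloor m/q\rfloor\ge\sqrt m$ coordinates, and put mass $1/q$ on one coordinate of each group. A greedy selection gives at least $(\sqrt b/2)^q$ such weights, any two of which differ in at least $q/2$ groups. They are $\eta$-separated.

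ii) The set $T^\top G$ is a translate of the image of the unit ball of $\mathbb R^{m-1}$ under a linear contraction, and this contraction can be the identity. Both bounds follow by comparing volumes.

iii) Here $G=\operatorname{conv}\{vv^\top:|v|=1\}$, and $|T^\top(vv^\top-v'v'^\top)|\le2|v-v'|$. Maurey's lemma and an $(\eta/8)$-net of the sphere give the upper bound. For $q\le d/2$, there are $\exp(qd/c)$ orthogonal projections of rank $q$ at mutual Frobenius distances at least $\sqrt q/c$ [13]. Divide them by $q$, take $q$ to be a small multiple of $\eta^{-2}$, and let $T$ be the identity on symmetric matrices.

iv) Let $g_1,\dots,g_m$ be the rows of $T$, and $g_0=0$. The condition $\|T\|\le1$ says that
$$\Big|\sum_i\beta_i(g_i-g_{i-1})\Big|\le1\quad\text{whenever all }|\beta_i|\le1.\tag{2}$$
Choosing random signs that are constant on blocks gives $\sum_j|g_{i_j}-g_{i_{j-1}}|^2\le1$ for all $i_0<i_1<\cdots$. So the $g_i$ have an $(\eta/4)$-net with at most $1+16/\eta^2$ points.

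Now $T^\top w=\sum_iW_i(g_i-g_{i-1})$, where $W_i=\sum_{j\ge i}w_j$ is nonincreasing and $W_1=1$. Round each $W_i$ down to a multiple of $1/q$, with $q=\lceil4/\eta\rceil$. By (2) the sum changes by at most $\eta/4$, and it becomes an average of $q$ rows. Hence $\operatorname{cov}(T^\top G,\eta)\le(1+16/\eta^2)^q$.

For the lower bound, let $q=\lfloor1/(3\eta)\rfloor$ and $(Tx)_i=q^{-1/2}\sum_{j\le\min(i,q)}x_j$ for $x\in\mathbb R^q$. Then $\|T\|\le1$ and $T^\top w=q^{-1/2}(W_1,\dots,W_q)$. We may take $W_j=1-(j-1+\sigma_j)/q$ for $2\le j\le q$, with arbitrary $\sigma_j\in\{0,1\}$. There are $\exp((q-1)/8)$ choices of $\sigma$ at mutual Hamming distances at least $(q-1)/4$, and their images are $\eta$-separated. □

The following lemma is our main tool. It says that one subdivision of $G$, independent of the problem, makes the entropy decay at least inversely with the scale, for all linear maps at once.

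**Lemma 3.2.** *Let $\rho>0$ and let $r\ge1$ be an integer. Then $G$ has a partition into at most $\exp H(\rho)$ sets $A$, each of which satisfies*
$$\log\operatorname{cov}(T^\top A,\,42r\rho)\le\frac{12H(\rho)}r\quad\text{for every }T\text{ with }\|T\|\le1.$$

*Proof.* Put $\eta=12r\rho$ and $B_0=G-G$. For $s=1,\dots,r+1$, choose $T_s$ with $\|T_s\|\le1$ so that $T_s^\top B_{s-1}$ has an $\eta$-separated subset of the largest possible size $M_s$. Then set
$$B_s:=\Big\{u\in B_0:\ \sum_{i\le s}|T_i^\top u|^2\le r\rho^2\Big\}.$$
The sets $B_s$ are convex, symmetric and decreasing, so $M_1\ge\dots\ge M_{r+1}=:M$.

The map $R(x_1,\dots,x_r):=r^{-1/2}\sum_{s\le r}T_sx_s$ has norm at most one, and $R^\top u=r^{-1/2}(T_i^\top u)_{i\le r}$. Partition $G$ into at most $\exp H(\rho)$ sets $A$ with $\operatorname{diam}(R^\top A)\le\rho$. Each of them satisfies $A-A\subset B_r$.

We now bound $M$. For $s\le r$, choose $U_s\subset B_{s-1}$ with $M$ points whose images under $T_s^\top$ are $\eta$-separated. For a tuple $u=(u_1,\dots,u_r)\in U_1\times\dots\times U_r$, define
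$$\bar u:=\frac1r\sum_su_s\in B_0,\qquad\Phi_i(u):=\sum_{s\le i}T_i^\top u_s\quad(i\le r).$$
The vector $r^{3/2}R^\top\bar u-\Phi(u)$ is the sum over $s$ of the vectors $(1_{i<s}T_i^\top u_s)_{i\le r}$. Each of these has norm at most $\sqrt r\rho$, because $u_s\in B_{s-1}$. Hence
$$|r^{3/2}R^\top\bar u-\Phi(u)|\le r^{3/2}\rho.\tag{3}$$

The set $R^\top B_0=R^\top G-R^\top G$ is covered by $\exp(2H(\rho))$ sets of diameter at most $2\rho$. Consider the tuples with $R^\top\bar u$ in one of these sets, and fix one such tuple $u'$. By (3), every other one satisfies $|\Phi(u)-\Phi(u')|\le4r^{3/2}\rho$. So at most $r/2$ indices $i$ satisfy $|\Phi_i(u)-\Phi_i(u')|>\eta/2$.

At each remaining index, $u_i$ is determined by $u_1,\dots,u_{i-1}$, since two candidates would have images under $T_i^\top$ at distance at most $\eta$. There are therefore at most $2^rM^{r/2}$ such tuples. It follows that $M^r\le2^rM^{r/2}\exp(2H(\rho))$, that is,
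$$M/4\le\exp(4H(\rho)/r).$$

Finally, let $\|T\|\le1$. If $M\ge8$, then $\operatorname{cov}(T^\top A,2\eta)\le M\le(M/4)^3$, and the claim follows. If $M\le7$, then every $y\in T^\top B_r$ has $|y|\le7\eta/2$, since otherwise the segment $[-y,y]$ would contain eight $\eta$-separated points. In this case $\operatorname{diam}(T^\top A)\le7\eta/2=42r\rho$. □

We also need to know that inexact projected gradient trajectories are short. Let $P_C$ denote the Euclidean projection onto $C$.

**Lemma 3.3.** *Let $(f,C)\in\mathcal P_1$, $w\in G$, $x^0\in C$ and $q=2^L$. Suppose that*
$$x^{k+1}=P_C(x^k-g^k),\qquad|g^k-\nabla f_w(x^k)|\le1/q\qquad(0\le k<q).$$
*Then $f_w(x^q)\le V_f(w)+3/q$ and $\sum_{k<q}|x^{k+1}-x^k|\le4L+1$.*

*Proof.* Write $s_k=|x^{k+1}-x^k|$, and let $u\in C$. By convexity and the Lipschitz continuity of $\nabla f_w$,
$$f_w(x^{k+1})-f_w(u)\le\langle\nabla f_w(x^k),x^{k+1}-u\rangle+s_k^2/2.$$
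The projection satisfies $\langle g^k,x^{k+1}-u\rangle\le\langle x^k-x^{k+1},x^{k+1}-u\rangle$. Hence
$$f_w(x^{k+1})-f_w(u)\le\tfrac12\big(|x^k-u|^2-|x^{k+1}-u|^2\big)+|x^{k+1}-u|/q.\tag{4}$$
Taking $u=x^k$ gives
$$f_w(x^{k+1})\le f_w(x^k)-s_k^2/4+q^{-2}.\tag{5}$$
Now let $u$ minimize $f_w$ over $C$, average (4) over the first $k$ steps, and use (5). For $1\le k\le q$ we obtain
$$f_w(x^k)-V_f(w)\le\frac1{2k}+\frac1q+\frac k{q^2}\le\frac3k.$$
For $k=1,2,4,\dots,q/2$, summing (5) yields $\sum_{i=k}^{2k-1}s_i^2\le16/k$, and so $\sum_{i=k}^{2k-1}s_i\le4$. Since $s_0\le1$, the proof is complete. □

## 4 The algorithm

The algorithm runs the projected gradient method for all the functions $f_w$ at once. A *branch* consists of a finite sequence of iterates and a nonempty set of weights that share them.

Let $q=2^L$ be the least power of two with $q\ge3/\varepsilon$. Put $p=L+2$ and $\rho=1/(512q)$. For $j=0,\dots,p$, put
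$$r_j:=\big\lceil2^j/(p+1)\big\rceil,\qquad\delta_j:=84\cdot2^{-j}r_j\rho.$$
These parameters satisfy
$$\sum_{j=0}^p\delta_j\le84\rho\sum_{j=0}^p\Big(\frac1{p+1}+2^{-j}\Big)\le252\rho\le\frac1{2q}.\tag{6}$$

**Algorithm 4.1.** *The branching projected gradient method.*

1. Choose $x^0\in C$. Take the common refinement of the partitions that Lemma 3.2 gives for $(\rho,r_0),\dots,(\rho,r_p)$. Each nonempty part $A$ starts a branch $(x^0;A)$.
2. For a branch $(x^0,\dots,x^k;A)$, evaluate $f$ and $Jf$ at $x^k$. If $k=q$, add $x^q$ to the output $S$ and close the branch.
3. Let $\sigma_i$ be the length of the polygonal path $x^0,\dots,x^i$. For $0\le j\le p$, let $k_j$ be the least $i$ with $\lfloor2^j\sigma_i\rfloor=\lfloor2^j\sigma_k\rfloor$. Set
$$D_0:=Jf(x^{k_0}),\qquad D_j:=Jf(x^{k_j})-Jf(x^{k_{j-1}})\quad(j\ge1).$$
4. Starting from $A$, and for each $j$ with $k_j=k$ in turn, split every current part into as few sets $A'$ as possible with $\operatorname{diam}(D_j^\top A')\le\delta_j$.
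5. For each resulting part $A'$, choose $w'\in A'$ and set $x^{k+1}=P_C(x^k-Jf(x^k)^\top w')$. Go to step 2 with the branch $(x^0,\dots,x^{k+1};A')$.

The index $k_j$ is the last checkpoint on a grid of mesh $2^{-j}$ in arc length. Step 4 examines only the differences of Jacobians between checkpoints. The next result shows that this is enough.

**Proposition 4.2.** *Let $(f,C)\in\mathcal P_1$. Then $\|D_j\|\le2^{1-j}$ for all $j$. Moreover, every set $A'$ in step 5 satisfies $\operatorname{diam}(Jf(x^k)^\top A')\le1/q$.*

*Proof.* We have $\|D_0\|\le1$. For $j\ge1$, the numbers $\sigma_{k_j}$ and $\sigma_{k_{j-1}}$ lie in one interval of length $2^{1-j}$, which gives the bound on $D_j$. In the same way, $\|Jf(x^k)-Jf(x^{k_p})\|\le2^{-p}$.

The operator $D_j$ at iteration $k$ is the same as at iteration $k_j$ of the same branch, when the weights were split with respect to it. Therefore $\operatorname{diam}(D_j^\top A')\le\delta_j$ for all $j$. Since $Jf(x^{k_p})=\sum_jD_j$, inequality (6) gives
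$$\operatorname{diam}(Jf(x^k)^\top A')\le\frac1{2q}+2\cdot2^{-p}=\frac1q.\qquad□$$

## 5 Complexity with a Lipschitz Jacobian

We begin with the cost of the algorithm.

**Proposition 5.1.** *For $(f,C)\in\mathcal P_1$, Algorithm 4.1 returns an $\varepsilon$-infimizer after at most $(7/\varepsilon)\exp\big(c\ell^3H(\varepsilon/3072)\big)$ evaluations.*

*Proof.* The final sets of weights form a partition of $G$. Take a closed branch and a weight $w$ in its final set. By Proposition 4.2, the iterates of this branch satisfy the hypothesis of Lemma 3.3 for $w$. So $f_w(x^q)\le V_f(w)+\varepsilon$, which proves (1). The lemma also shows that every branch has length at most $4L+1$.

Step 1 creates at most $\exp((p+1)H(\rho))$ branches. Apply Lemma 3.2 with $T=2^{j-1}D_j$. It shows that a split with index $j$ creates at most $\exp(12H(\rho)/r_j)$ parts. Along one branch, such a split occurs only at $k=0$ or when $\lfloor2^j\sigma_k\rfloor$ increases, hence at most $2^j(4L+2)$ times.

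In a finite rooted tree, the number of leaves is at most the largest product of the numbers of children along a path from the root. So the logarithm of the number of closed branches is at most
$$(p+1)H(\rho)+\sum_{j=0}^p2^j(4L+2)\frac{12(p+1)H(\rho)}{2^j}\le c\ell^3H(\rho).$$
Each branch uses $q+1\le7/\varepsilon$ evaluations, and $\rho\ge\varepsilon/3072$. □

Both of our lower bounds rest on the following observation.

**Lemma 5.2.** *Let $(f,C)$ and $(f^1,C),\dots,(f^M,C)$ belong to $\mathcal P_i$. Let $Z_1,\dots,Z_M\subset C$ be pairwise disjoint, and let $w_1,\dots,w_M\in G$. Suppose that, for each $a$,*
$$(f^a,Jf^a)=(f,Jf)\ \text{ on }C\setminus Z_a,\qquad V_{f^a}(w_a)>V_f(w_a)+2\varepsilon.$$
*Then $N_i(\varepsilon)\ge M$ and $Q_i(\varepsilon)\ge M/3$.*

*Proof.* On $C\setminus Z_a$ we have $f_{w_a}\ge V_{f^a}(w_a)>V_f(w_a)+\varepsilon$. By (1), every $\varepsilon$-infimizer for $f$ meets every $Z_a$.

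Now run on $f$ a method that makes at most $Q$ evaluations. For some $a$, it visits $Z_a$ with probability at most $Q/M$. When it does not, it returns the same output as it would on $f^a$, and that output cannot be correct for both problems. Thus $2/3+2/3\le1+Q/M$. □

We can now prove the main result.

**Theorem 5.3.** *For every cone $K$ as in Section 2, every $e\in\operatorname{int}(K)$, every admissible norm and every $\varepsilon\in(0,1/2]$, both $N_1(\varepsilon)$ and $Q_1(\varepsilon)$ lie between*
$$\frac13\exp\Big(\frac{H(2^{14}\varepsilon)}\ell\Big)\qquad\text{and}\qquad\frac7\varepsilon\exp\big(c\ell^3H(2^{-12}\varepsilon)\big).$$

*Proof.* The upper bound is Proposition 5.1. For the lower bound, put $\eta_0=2^{14}\varepsilon$. We may assume $\eta_0<2$, since otherwise $H(\eta_0)=0$ and both numbers are at least one. Let $T$ attain $H(\eta_0)$, and put $s=\lceil\log_2(2/\eta_0)\rceil\le\ell$.

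Let $M$ be the largest size of an $\eta$-separated subset of $T^\top G$ with diameter at most $4\eta$, over $\eta=2^{-1},\dots,2^{-s}$. At each of these scales, any subset of $T^\top G$ of diameter at most $4\eta$ is covered by $M$ sets of diameter at most $2\eta$. Since $T^\top G$ has diameter at most $2$, we get $M^s\ge\exp H(\eta_0)$.

Thus $M\ge\exp(H(\eta_0)/\ell)$, and there are $\eta\in(\eta_0/4,1/2]$ and $w_1,\dots,w_M\in G$ whose images $g_a=T^\top w_a$ satisfy
$$\eta<|g_a-g_b|\le4\eta\quad(a\ne b).$$

Let $C=\{x:|x|\le1/2\}$, and define
$$f(x):=\frac18Tx+\Big(\frac\eta2|x|^2-\frac18\langle g_1,x\rangle\Big)e.$$
Then $\|Jf\|\le1/2$ on $C$ and $(f,C)\in\mathcal P_1$. Moreover,
$$f_{w_a}(x)=\frac\eta2|x-z_a|^2+V_f(w_a),\qquad z_a:=\frac{g_1-g_a}{8\eta}\in C.$$
The sets $Z_a=\{x\in C:|x-z_a|<1/16\}$ are pairwise disjoint. Put
$$b_a(x):=32\eta\big(2^{-8}-|x-z_a|^2\big)_+^2,\qquad f^a:=f+b_ae.$$

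The function $b_a$ is continuously differentiable, with $|\nabla b_a|\le\eta/32$. Away from one sphere its Hessian exists and has eigenvalues in $[-\eta/2,\eta]$. So $\frac\eta2|x|^2+b_a$ is convex with a $2\eta$-Lipschitz gradient, and $(f^a,C)\in\mathcal P_1$.

The function $f^a_{w_a}$ is convex and radial about $z_a$, so it is minimized at $z_a$. Hence
$$V_{f^a}(w_a)-V_f(w_a)=b_a(z_a)=2^{-11}\eta>2\varepsilon,$$
and Lemma 5.2 completes the proof. □

Together with Proposition 3.1, this gives the following values.

**Corollary 5.4.** *For $\varepsilon\le1/c$, both $\log N_1(\varepsilon)$ and $\log Q_1(\varepsilon)$ are within a factor $c\ell^4$ of the value in the last column.*

| Cone | Norm | Range | Value |
|---|---|---|---|
| Paretian | maximum | $m\ge\varepsilon^{-4}$ | $\varepsilon^{-2}\log m$ |
| Lorentz | order | $m\ge3$ | $m$ |
| semidefinite, $d\times d$ | spectral | $d\ge\varepsilon^{-2}$ | $d\,\varepsilon^{-2}$ |
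| Paretian | total variation | $m\ge\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

## 6 Complexity with a continuous Jacobian

In $\mathcal P_0$, nearby iterates may have unrelated Jacobians. Lemma 3.2 still limits the loss.

**Theorem 6.1.** *In the setting of Theorem 5.3, both $N_0(\varepsilon)$ and $Q_0(\varepsilon)$ are at most*
$$\varepsilon^{-c}\exp\big(c\ell^3\,\varepsilon^{-1}H(\varepsilon/84)\big).$$

*Proof.* Put $\rho=\varepsilon/84$ and
$$\eta_j:=42\cdot2^j\rho=2^{j-1}\varepsilon,\qquad h_j:=\min\{12\cdot2^{-j}H(\rho),\,H(\eta_j)\}.$$
Let $p\ge0$ be the least index with $h_p<\log2$. Then $\eta_j<2$ for $j<p$, so $2^p<8/\varepsilon$.

Take the common refinement of the partitions that Lemma 3.2 gives for $(\rho,2^j)$, $0\le j\le p$. It has at most $\exp((p+1)H(\rho))$ parts. We treat each nonempty part $A$ separately.

For $x\in C$, the set $Y=Jf(x)^\top A$ has $\eta_j$-nets $Y_j\subset Y$ with at most $\exp h_j$ points. In particular, $Y_p$ is a single point. We define *directions* at $x$ as follows.

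- For $j<p$, each $y\in Y_j$ gives a direction of level $j$, namely $y$ minus a nearest point of $Y_{j+1}$. Its norm is at most $\lambda_j:=2^j\varepsilon<4$.
- The point of $Y_p$ is the only direction of level $p$. Its norm is at most $\lambda_p:=1$.

Every element of $Y$ is within $\varepsilon/2$ of a sum of $p+1$ directions, one from each level.

Put $\tau=\varepsilon/(2p+2)$. A step along a direction $d$ of level $j$ replaces $x$ by $P_C(x-\tau\lambda_j^{-2}d)$ and has *cost* $\tau^2/\lambda_j^2$. From a fixed $x^0\in C$, generate and evaluate all points reachable with total cost at most one.

Let $w\in A$, and let $z$ minimize $f_w$ over $C$. If $f_w(x)>f_w(z)+\varepsilon$, then $\langle\nabla f_w(x),x-z\rangle>\varepsilon$. Since $|x-z|\le1$, some direction $d$ satisfies $\langle d,x-z\rangle>\tau$. The step along $d$ decreases $|x-z|^2$ by at least its cost. As $|x^0-z|\le1$, successive steps of this kind reach a point with $f_w\le V_f(w)+\varepsilon$ within the budget. So the points generated for all the parts form an $\varepsilon$-infimizer.

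It remains to count them. A sequence within the budget has at most $n_*=\lfloor16/\tau^2\rfloor$ steps. For $j<p$, at most $4^{j+1}(p+1)^2$ of them have level $j$. The sequence is determined by its length and by the positions and labels of its steps of levels below $p$. The number of sequences is thus at most
$$(n_*+1)\prod_{j<p}\big(1+n_*\exp h_j\big)^{4^{j+1}(p+1)^2}.$$
For $j<p$ we have $h_j\ge\log2$, so $\log(1+n_*\exp h_j)\le c\ell h_j$. Summing over the parts, the number of points is at most
$$\varepsilon^{-c}\exp\Big(c\ell H(\rho)+c\ell^3\sum_{j<p}4^jh_j\Big).\tag{7}$$
Finally, $\sum_{j<p}4^jh_j\le12\cdot2^pH(\rho)\le96H(\rho)/\varepsilon$. □

In the first and third rows of Corollary 5.4, inserting $h_j\le H(\eta_j)$ into (7) shows that $\mathcal P_0$ and $\mathcal P_1$ have the same exponent, up to logarithms. We now show that the full factor $1/\varepsilon$ appears in the last row.

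Let $r=2^L$ with $L\ge1$, and consider the complete binary tree of depth $r$. Its leaves, ordered from left to right, will index the objectives. A leaf *passes through* a node if that node is the leaf itself or one of its ancestors. Each node $u$ other than the root has a sibling $\bar u$ and a variable $x_u$. We set $x_{\rm root}=1$. Let $\Omega$ be the polytope given by
$$x_u\ge0,\qquad x_u+x_{\bar u}\le x_{\operatorname{parent}(u)}.$$
It has nonempty interior. The variables at each depth sum to at most one, so $|x|\le\sqrt r$ on $\Omega$.

A *dyadic interval* is a set $I=\{t+1,\dots,t+2^i\}\subset\{1,\dots,r\}$ where $2^i$ divides $t$. For such an interval, put
$$\kappa_I:=2L+2+2i,\qquad\text{and let}\qquad\kappa:=4L+2,\quad\gamma:=\frac1{8r},\quad\theta:=\frac\gamma\kappa.$$
Each pair $(u,I)$, with $u$ of depth $t+2^i$, defines a *term*, which is the affine function
$$\kappa_I(x_u+\theta)-x_v-\gamma t.\tag{8}$$
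The *anchor* of the term is the ancestor of $u$ of depth $t$. In (8), $v$ is the anchor if $i\ge1$, and $v=\bar u$ if $i=0$.

The term *applies* to the leaves that pass through its anchor but not through $u$. All these leaves pass through $v$. For a leaf $a$, let $F_a$ be the maximum of the terms that apply to $a$, and let $F=(F_a)_a$. Each $F_a$ is convex.

Longer intervals have larger coefficients in (8). This forces most neighboring leaves to share their maximal term.

**Lemma 6.2.** *On $\Omega$, the map $F$ is Lipschitz from the Euclidean norm to the total variation norm, with constant $cL^7$.*

*Proof.* Distinct terms are distinct affine functions, and $F$ is piecewise affine. It therefore suffices to bound $\|JF(x)\|$ at a point $x\in\operatorname{int}(\Omega)$ where all terms take different values. Fix such a point. Call the largest term that applies to a leaf its *winner*. We claim that there are at most $cL^6$ different winners.

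Call a set of leaves *simple* if they all pass through one node $y$ and their winners have anchors no deeper than $y$.

*Step 1: a simple set has at most $2L+3$ winners.* Let $s$ be the depth of $y$. A term whose interval ends at or before $s$ applies either to all leaves through $y$ or to none. At most one such term is a winner.

Every other winner has an interval containing $s+1$, and there are at most $L+1$ such intervals. For each of them, the anchor is determined by $y$. Each leaf through $y$ is excluded from exactly one of the terms with this interval and anchor. So only the two largest of these terms can be winners.

*Step 2: flat intervals give simple sets.* Let $b$ be any leaf, let $b_t$ be the node of depth $t$ on its path, and put $\mu_t=x_{b_t}+\theta$. This sequence is nonincreasing. Call a dyadic interval $I'=\{s+1,\dots,s'\}$ *flat* if $\mu_s\le(1+1/\kappa)\mu_{s'}$. We show that the leaves through $b_s$ but not through $b_{s'}$ then form a simple set, with $y=b_s$.

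The term $(b_{s'},I')$ applies to each such leaf $a$, and its value is at least
$$\kappa_{I'}\mu_{s'}-\mu_s-\gamma s.\tag{9}$$
Consider a term $(u,I)$ that applies to $a$ and has an anchor of depth $t>s$. There are two cases.

- Suppose $t<s'$. Then $I\subsetneq I'$ and $u$ lies below $b_s$, so the value of the term is at most $(\kappa_{I'}-2)\mu_s-\gamma s$. This is less than (9), because $(\kappa_{I'}-1)(1+1/\kappa)<\kappa_{I'}$.
- Suppose $t\ge s'$. Then $u$ lies below a descendant of $b_s$ of depth $s'$ other than $b_{s'}$, so $x_u\le\mu_s-\mu_{s'}\le\mu_{s'}/\kappa$. The value of the term is at most $\mu_{s'}+\gamma-\gamma t\le\mu_{s'}-\gamma s$. This is less than (9), because $\kappa_{I'}\ge4$ and $\mu_s\le2\mu_{s'}$.

*Step 3: few intervals are not flat.* The numbers $\mu_t$ lie in $[\theta,1+\theta]$. So the number of nonflat dyadic intervals of any given length is at most
$$\frac{\log(1+1/\theta)}{\log(1+1/\kappa)}\le cL^2.$$
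A maximal flat interval is either $\{1,\dots,r\}$ or half of a nonflat interval, so there are at most $cL^3$ of them. Call the sibling of $b_t$ *exceptional for $b$* if $\{t\}$ is not flat. There are at most $cL^2$ exceptional nodes.

Classify the leaves by the depth at which they leave the path of $b$, and note that $\{b\}$ is simple. By Step 2, at most $cL^3$ simple sets cover all the leaves that pass through no exceptional node.

*Step 4: two rounds suffice.* Choose $b$ by descending from the root, always to a child with the larger variable. Every exceptional node $y$ then satisfies $x_y\le x_{\bar y}$.

For each such $y$, apply Step 3 again, to a leaf obtained by descending from $y$ in the same way. The leaves through $y$ that remain uncovered pass through one of at most $cL^2$ nodes $y'$ strictly below $y$. These satisfy $x_{y'}\le x_{\bar y'}$, and hence $x_{y'}\le x_y/2$.

The leaves through such a node $y'$ form a simple set. To see this, let $s$ be the depth of $y$. The term $(\bar y,\{s\})$ applies to them, and its value exceeds $(2L+1)x_y-\gamma(s-1)$. A term whose anchor lies strictly below $y'$, at depth $t$, has value at most
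$$\kappa(x_y/2+\theta)-\gamma t=(2L+1)x_y-\gamma(t-1),$$
which is smaller.

All leaves are now covered by $cL^5$ simple sets, and Step 1 proves the claim.

The leaves to which one term applies form at most two intervals in the left-to-right order. Two consecutive leaves to which the same winners apply have the same winner. So the winner changes at most $cL^6$ times from left to right. The gradient of each term has norm at most $\kappa+1$, and therefore $\|JF(x)\|\le cL^7$. □

**Theorem 6.3.** *Let $K=\mathbb R^m_+$ and $e=(1,\dots,1)$, with the total variation norm. Suppose that $\varepsilon\le1/c$ and $m\ge2^{1/\varepsilon^2}$. Then*
$$\frac1{c\,\ell\,\varepsilon}\le\log N_1(\varepsilon),\ \log Q_1(\varepsilon)\le\frac{c\,\ell^4}{\varepsilon},$$
$$\frac1{c\,\ell^{14}\varepsilon^2}\le\log N_0(\varepsilon),\ \log Q_0(\varepsilon)\le\frac{c\,\ell^4}{\varepsilon^2}.$$

*Proof.* By Proposition 3.1 (iv) and Theorems 5.3 and 6.1, only the lower bound in the second line remains to be proved.

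For a leaf $a$, let $z_a\in\Omega$ equal one on the path of $a$ and zero elsewhere. Every term that applies to $a$ has $x_u=0$ and $x_v=1$ at $z_a$. Hence
$$F_a(z_a)\le\gamma-1\le-15/16.$$
Put $b_a(x)=2(x_a-1/2)_+^2$. Using the term $(\bar a,\{r\})$, we get for all $x\in\Omega$
$$F_a(x)+b_a(x)\ge-x_a-1/8+2(x_a-1/2)_+^2\ge-3/4.$$
The sets $\{x\in\Omega:x_a>1/2\}$ are pairwise disjoint. On $\Omega$, both $b_a$ and its gradient vanish outside the corresponding set.

To obtain differentiability, take a smooth probability density $\psi$ supported in $\operatorname{int}(\Omega)$, and define
$$\tilde F(x):=\int F\big((1-\alpha)x+\alpha\xi\big)\psi(\xi)\,d\xi.$$
For small $\alpha>0$, this map is smooth and has convex components, each within $1/32$ of the corresponding $F_a$ on $\Omega$. It also inherits the Lipschitz bound of Lemma 6.2 on $\Omega$. Thus
$$\min_\Omega(\tilde F_a+b_a)-\min_\Omega\tilde F_a\ge1/8.$$
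Moreover, the Jacobians of $\tilde F$ and of every $\tilde F+b_ae$ have norm at most $\Lambda=cL^7$ on $\Omega$.

Now set $C=\Omega/(2\sqrt r)$ and
$$f(x):=\frac{\tilde F(2\sqrt r\,x)}{2\sqrt r\,\Lambda},\qquad f^a(x):=\frac{(\tilde F+b_ae)(2\sqrt r\,x)}{2\sqrt r\,\Lambda}.$$
These problems belong to $\mathcal P_0$. If $32\sqrt r\,\Lambda\varepsilon<1$, they satisfy the hypotheses of Lemma 5.2, with $M=2^r$ and with $w_a$ the $a$-th coordinate vector.

Let $r=2^L$ be the largest power of two for which this inequality holds. Then $\varepsilon^{-2}/(c\ell^{14})\le r\le\varepsilon^{-2}$. If $m>2^r$, repeat the last objective, which does not change the total variation norm. Lemma 5.2 gives $N_0(\varepsilon)\ge2^r$ and $Q_0(\varepsilon)\ge2^r/3$, as required. □

## 7 Final remarks

With a Lipschitz Jacobian, one linear quantity governs the approximation of the efficient frontier for every ordering cone and at every accuracy. It controls both the number of initial points for the method of [7] and the number of evaluations for any method. With the regularity assumed in [7], the exponent can be larger by a factor $1/\varepsilon$. Up to logarithms and constant factors in the accuracy, this is the worst possible loss.

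The results have three limitations. First, the upper bounds count evaluations and not arithmetic operations, and we do not claim that the partitions can be computed efficiently. Second, the counts do not include the subsequent runs in Proposition 2.1, which serve only to make the points exactly weakly efficient. Third, approximation is understood in the objective space and allows convex combinations. By $K$-convexity, every feasible point is dominated within $\varepsilon e$ by a convex combination of the output points, though not necessarily by one of them.

Three questions remain open. We do not know which logarithmic factors in Theorem 5.3 are necessary. We have no formula for the complexity of $\mathcal P_0$ that is sharp for each cone and norm. Finally, the norm in Theorem 6.3 is not the order norm of the Paretian cone, and we do not know whether the same gap occurs for some cone with its own order norm.
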